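# THE OPTIMAL DIMENSION-FREE RATE FOR LIPSCHITZ OPERATORS THAT ARE MONOTONE RELATIVE TO AN UNKNOWN STRONGLY MONOTONE LIPSCHITZ MAP

Claude

*Autonomous unpublished manuscript*

We study solvable variational inequalities in Hilbert spaces whose Lipschitz operator $F$ is monotone relative to an $\eta$-strongly monotone, $L$-Lipschitz map $\varphi$. This map must be compatible with the constraint set, which is automatic for equations. We give a self-adaptive projection algorithm that never evaluates $\varphi$ and knows only a number $\theta\in(0,1)$ with $\theta\le\eta/L$. It converges strongly, and its residual after $N$ evaluations of $F$ is $O(N^{-\gamma})$, where $\gamma=\frac2\pi\arcsin\theta$. No deterministic or randomized algorithm using only values of $F$ has a better dimension-free rate on this class. For a common solution of finitely many Lipschitz $\varphi$-pseudomonotone problems, we obtain the residual bound $O(N^{-\gamma/2})$.

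**Keywords:** generalized variational inequality, monotone pair, self-adaptive method, fractional difference, oracle complexity.

**MSC2020:** 47H05, 47J25, 65K15, 90C60.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $F:C\to H$. We write $\mathrm{Sol}(C,F)$ for the set of $x^*\in C$ satisfying

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$

Given also $\varphi:C\to C$, the generalized variational inequality of Noor [13] asks for $x^*\in C$ with

$$\langle F(x^*),\varphi(x)-\varphi(x^*)\rangle\ge0,\quad\forall x\in C.\tag{2}$$

Yu, Chen and Zhu [19] proposed a self-adaptive projection algorithm for finding $x^*$ such that

$$x^*\text{ solves (2)}\quad\text{and}\quad\varphi(x^*)\in\mathrm{Sol}(C,\psi).\tag{3}$$

In their setting, $\psi$ is Lipschitz and pseudomonotone, $\varphi$ is strongly monotone and weakly continuous with $\varphi(C)=C$, and

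$$\langle F(x)-F(y),\varphi(x)-\varphi(y)\rangle\ge\lambda\|F(x)-F(y)\|^2,\quad\forall x,y\in C,\tag{4}$$

for some $\lambda>0$. Such an $F$ is called *$\lambda$-inverse strongly $\varphi$-monotone*. If (4) holds with $\lambda=0$, then $F$ is *$\varphi$-monotone*. For injective $\varphi$, this means that $F=A\circ\varphi$ with $A$ monotone.

When $C=H$, problem (2) in this setting is just the equation $F(x)=0$. The map $\varphi$ is then no part of the problem. It only certifies that a nonmonotone equation has a useful structure. Nevertheless, the algorithm of [19] inverts $\varphi$ at every iteration.

The other methods known to us also need this certificate. Those of He [6], of Le, Dao and Théra [7], and of Le, Mazgouri and Théra [8] solve subproblems containing both operators, and a section of [8] is devoted to constructing the second operator. Qu, Wu and Chaffey [14] treat compositions through the resolvents of their factors. Methods for hidden monotone problems [5] use the change of variables. Methods based on the weak Minty condition [4] use only $F$, but that condition can fail here for every value of its parameter (Example 2.1).

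We ask whether the mere existence of $\varphi$ is enough, and what it costs not to know it. Suppose that $F$ is $\ell$-Lipschitz and that $\varphi$ is $\eta$-strongly monotone and $L$-Lipschitz. Fix $\theta\in(0,1)$ with $\theta\le\eta/L$, and put

$$\gamma=\frac2\pi\arcsin\theta.\tag{5}$$

Suppose also that a solution lies within distance $R$ of the starting point, and that $\varphi$ satisfies the compatibility condition (7) below. We prove the following results.

- If $F$ is $\varphi$-monotone, an explicit algorithm that knows $\theta$, but not $\varphi$, $\ell$ or $R$, converges strongly to a solution of (1). As $\varepsilon\to0$, it reaches residual $\varepsilon$ in $O((\ell R/\varepsilon)^{1/\gamma})$ evaluations of $F$ (Theorem 3.1).
- In high dimension, this bound is optimal up to a factor depending only on $\theta$. This holds even for randomized algorithms and affine inverse strongly $\varphi$-monotone equations (Theorem 3.2).
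- The inner iteration of the algorithm has residual $O(N^{-\gamma/2})$ for common solutions of Lipschitz $\varphi$-pseudomonotone problems. This covers (3) when $\varphi$ is Lipschitz and preserves normal cones (Theorem 3.3).

For comparison, if $C=H$ and $\varphi^{-1}$ is available, anchored extragradient steps [18] applied to $F\circ\varphi^{-1}$ give residual $O(1/N)$. Hiding $\varphi$ therefore lowers the exponent from $1$ to exactly $\gamma$. Hiding $\theta$ as well costs at most a logarithm (Corollary 3.1). With three monotone factors instead of two, no dimension-free rate exists (Corollary 3.2).

The algorithm replaces the usual difference of consecutive iterates by a fractional difference of order $\gamma$, as in discretized fractional calculus [9]. The key fact, Lemma 2.2, is that this difference has nonnegative pairing with every admissible nonlinear $\varphi$. That lemma is in the spirit of the multipliers of Zames and Falb [20], and its proof uses the sector condition from the theory of nonsymmetric Dirichlet forms [10].

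We also use Tseng's step [16], shortened as in [4], and recursive regularization [1, 2]. The lower bound combines the classical link between iterations and polynomials [11, 12], Szegő's Markov inequality at a corner [15], and a random rotation argument related to [3]. We prove the versions that we need.

## 2. Preliminaries

Throughout, $\theta\in(0,1)$ and $\gamma$ is given by (5). The normal cone $N_C(x)$ is empty for $x\notin C$. We extend an $\ell$-Lipschitz operator $F:C\to H$ to $H$ by $F\circ\mathrm{proj}_C$, and we set

$$T=F+N_C,\qquad T_{c,\mu}(x)=T(x)+\mu(x-c)\quad(c\in H,\ \mu\ge0).$$

The zeros of $T$ are the solutions of (1). A vector $g\in T(x)$ is called a *residual* at $x$.

**Definition 2.1.** A map $\varphi:C\to H$ is *$\theta$-admissible* if, for all $x,y\in C$,

$$2\langle x-y,\varphi(x)-\varphi(y)\rangle\ge\theta^2\|x-y\|^2+\|\varphi(x)-\varphi(y)\|^2,\tag{6}$$

$$\langle n,\varphi(y)-\varphi(x)\rangle\le0,\quad\forall n\in N_C(x).\tag{7}$$

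An operator $F$ is *$\varphi$-pseudomonotone* if, for all $x,y\in C$,

$$\langle F(x),\varphi(y)-\varphi(x)\rangle\ge0\ \Longrightarrow\ \langle F(y),\varphi(y)-\varphi(x)\rangle\ge0.$$

**Remark 2.1.**

(i) If $\varphi$ is $\eta$-strongly monotone and $L$-Lipschitz with $\theta\le\eta/L$, then $(\eta/L^2)\varphi$ satisfies (6). Indeed, after this scaling the inner product in (6) dominates each term on the right. Positive scaling does not affect (7), $\varphi$-monotonicity or $\varphi$-pseudomonotonicity.

(ii) Condition (7) is automatic if $C=H$. It also holds if $\varphi(C)=C$ and $N_C(\varphi(x))=N_C(x)$ on $C$, in which case (1) and (2) have the same solutions. Without some such condition, $F$ need not determine the solutions of (2). For example, take a disc, a nonzero constant $F$, and for $\varphi$ a rotation through an acute angle.

(iii) Inequality (6) says that $I-\varphi$ is $\sqrt{1-\theta^2}$-Lipschitz. By the Kirszbraun–Valentine theorem [17], a Lipschitz map from a subset of $H$ into $H$ extends to $H$ with the same constant. We therefore assume that $\varphi$ is defined and satisfies (6) on all of $H$. The contraction principle then gives $\varphi(H)=H$.

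(iv) If $F$ is $\varphi$-monotone and $\varphi$ is $\theta$-admissible, then for $g\in T_{c,\mu}(x)$ and $g'\in T_{c,\mu}(x')$,

$$\langle g-g',\varphi(x)-\varphi(x')\rangle\ge\tfrac12\mu\theta^2\|x-x'\|^2.\tag{8}$$

**Example 2.1.** Regard the square-summable complex sequences as a real Hilbert space $H=C$, and let $\beta=\arccos\theta$. Define $\varphi(x)=\theta e^{i\beta}x$ and $F(x)_k=ie^{i\beta}x_k/k$ for $k\ge1$. Then $\varphi$ is $\theta$-admissible, $F$ is $\varphi$-monotone, and $0$ is the only solution. At the $k$-th unit vector $x$,

$$\langle F(x),x\rangle=-k\sin\beta\,\|F(x)\|^2.$$

Hence no weak Minty inequality $\langle F(x),x\rangle\ge-\rho\|F(x)\|^2$ holds. With any fixed step $s>0$, the forward, extragradient and proximal point iterations multiply the $k$-th coordinate by a number of modulus $1+s\sin\beta/k+O(k^{-2})$. All three therefore have unbounded orbits.

The first lemma adapts classical arguments of Minty and Browder.

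**Lemma 2.1.** *Let $F$ be $\ell$-Lipschitz and $\varphi$-monotone, where $\varphi$ is $\theta$-admissible.*

*(i) For $\mu>0$ and $c\in H$, the operator $T_{c,\mu}$ has a unique zero $J_\mu(c)$. The map $J_\mu$ is $\theta^{-1}$-Lipschitz and fixes every zero of $T$.*

*(ii) If $\mathrm{Sol}(C,F)\ne\emptyset$, then as $\mu\downarrow0$, the point $J_\mu(c)$ converges strongly to the unique $q^*\in\mathrm{Sol}(C,F)$ such that*

$$\langle c-q^*,\varphi(y)-\varphi(q^*)\rangle\le0,\quad\forall y\in\mathrm{Sol}(C,F).\tag{9}$$

*Proof.* (i) Let $p,p'$ be zeros of $T_{c,\mu},T_{c',\mu}$, and put $f=\varphi(p)-\varphi(p')$. By (6), and by (8) applied to $T$,

$$\theta^2\|p-p'\|^2+\|f\|^2\le2\langle p-p',f\rangle\le2\langle c-c',f\rangle\le\|c-c'\|^2+\|f\|^2.$$

This gives uniqueness and the Lipschitz bound. Zeros of $T$ are clearly fixed.

For $\mu>\ell$, a zero exists because $x\mapsto\mathrm{proj}_C[c-F(x)/\mu]$ is a contraction. Suppose that $J_\mu$ is defined on $H$ and that $1-\theta<t\le1$. Then $x\mapsto J_\mu(tc+(1-t)x)$ is a contraction, and its fixed point is a zero of $T_{c,t\mu}$. Repeating this argument reaches every positive parameter.

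(ii) By (i), the points $p_\mu=J_\mu(c)$ are bounded. Since $\varphi$ is Lipschitz and onto $H$, every sequence of parameters tending to zero has a subsequence along which $\varphi(p_\mu)\rightharpoonup\varphi(q)$ for some $q\in H$.

Put $p=J_1(q)$. We have $q-p\in T(p)$ and $\mu(c-p_\mu)\in T(p_\mu)$. Applying (8) to $T$ and passing to the limit gives $\langle q-p,\varphi(p)-\varphi(q)\rangle\ge0$. By (6), $p=q$, so $q$ is a solution.

For every solution $y$, (8) gives

$$\langle c-p_\mu,\varphi(p_\mu)-\varphi(y)\rangle\ge0.\tag{10}$$

Taking $y=q$, we obtain along the subsequence

$$\tfrac12\theta^2\|p_\mu-q\|^2\le\langle c-q,\varphi(p_\mu)-\varphi(q)\rangle\to0.$$

Passing to the limit in (10) shows that $q$ satisfies (9). If two solutions satisfy (9), adding their inequalities and using (6) shows that they coincide. Hence the whole family converges. □

We next define the weights of the fractional difference:

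$$b_0=1,\qquad b_k=\Big(1-\frac\gamma k\Big)b_{k-1},\qquad\omega_k=b_{k-1}-b_k>0\quad(k\ge1),\qquad B_m=\sum_{k=0}^mb_k.$$

Thus $\sum_{j=1}^k\omega_j=1-b_k$ and $\sum_{j\ge1}\omega_j=1$. The binomial series gives $\sum_kb_kz^k=(1-z)^{\gamma-1}$ for $|z|<1$. Multiplying and dividing by $1-z$, respectively, we get

$$1-\sum_{j\ge1}\omega_jz^j=(1-z)^\gamma\quad(|z|\le1),\tag{11}$$

$$B_m=\prod_{j=1}^m\Big(1+\frac{1-\gamma}j\Big)\le3(m+1)^{1-\gamma}.\tag{12}$$

**Lemma 2.2.** *Let $\varphi$ satisfy (6) on $H$. For arbitrary $p,z^0,\dots,z^m\in H$, put $u_k=z^k-p$ and $f_k=\varphi(z^k)-\varphi(p)$. Then*

$$\sum_{k=0}^m\Big\langle u_k-\sum_{j=1}^k\omega_ju_{k-j},\,f_k\Big\rangle\ge0.\tag{13}$$

*Proof.* Set $z^k=p$ for all other integers $k$, so that $u_k=f_k=0$ there. In the complexification of $H$, define

$$\hat u(t)=\sum_ku_ke^{ikt},\qquad\hat f(t)=\sum_kf_ke^{ikt},\qquad\zeta=\langle\hat u,\hat f\rangle,$$

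where the inner product is linear in its first variable. Let $h(t)=(1-e^{it})^\gamma$ and $\alpha=\gamma\pi/2$, so that $\sin\alpha=\theta$. Since $\operatorname{Re}(1-e^{it})\ge0$, we have

$$|\operatorname{Im}h|\le\tan\alpha\,\operatorname{Re}h.$$

Consider the positive measure $d\nu=\operatorname{Re}h\,dt/(2\pi)$ on $[0,2\pi]$, and put

$$X=\int\operatorname{Re}\zeta\,d\nu,\qquad Y=\int|\operatorname{Im}\zeta|\,d\nu.$$

By (11) and Parseval's identity, the sum in (13) equals

$$\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}(h\zeta)\,dt\ \ge\ X-Y\tan\alpha.\tag{14}$$

Formula (11) also gives $\operatorname{Re}h=\frac12\sum_j\omega_j|1-e^{ijt}|^2$. Hence

$$X=\frac12\sum_{j\ge1}\omega_j\sum_{k\in\mathbb Z}\langle u_k-u_{k-j},f_k-f_{k-j}\rangle,$$

and analogous formulas hold for $\int\|\hat u\|^2d\nu$ and $\int\|\hat f\|^2d\nu$. Apply (6) to each pair $z^k,z^{k-j}$. Since the weights are positive,

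$$2X\ge\int\big(\theta^2\|\hat u\|^2+\|\hat f\|^2\big)d\nu\ge2\theta\int|\zeta|\,d\nu\ge2\theta\sqrt{X^2+Y^2}.$$

It follows that $X\ge0$ and $Y\tan\alpha\le X$. Now (14) proves (13). □

## 3. Main results

We first present the algorithms and their analysis, then the lower bound, and finally some consequences.

Let $F$ be $\ell$-Lipschitz and let $\varphi$ be $\theta$-admissible. The algorithms start from a guess $\ell_0>0$. Enlarging $\ell$ if necessary, we assume $\ell_0\le\ell$. A step size $s$ is initialized once, at $1/\ell_0$, and is carried through the whole computation.

**Projection step at $y\in H$ with parameters $(c,\mu)$.** Calculate

$$w=\mathrm{proj}_C\Big[\frac{y-sF(y)+s\mu c}{1+s\mu}\Big].$$

Halve $s$ and recalculate $w$ as often as needed to obtain

$$s\|F(w)-F(y)\|\le\frac\theta4\|w-y\|.\tag{15}$$

Return $(w,v,s)$, where $v=(y-w)/s+F(w)-F(y)$.

**Remark 3.1.** The characterization of the projection gives $v\in T_{c,\mu}(w)$. Test (15) holds whenever $s\le\theta/(4\ell)$. Consequently,

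$$s\ge\frac\theta{8\ell},\qquad\|v\|\le\frac5{4s}\|y-w\|.\tag{16}$$

There are at most $\log_2(8\ell/(\theta\ell_0))$ halvings in total. A projection step costs two evaluations of $F$, plus one for each halving.

**Algorithm 3.1.** *Let $a,c\in H$ and $\mu\ge0$ be given. Set $k=0$.*

*Step 1. Form the convex combination*

$$y^k=\frac1{1+b_k}\Big(2b_ka+\sum_{j=1}^k\omega_jz^{k-j}\Big).\tag{17}$$

*In particular, $y^0=a$.*

*Step 2. Perform the projection step at $y^k$ with parameters $(c,\mu)$, obtaining $(w^k,v^k,s_k)$. Put*

$$z^k=y^k-\tfrac12s_kv^k.$$

*Step 3. If $\mu\sum_{i=0}^ks_i\ge512\,\theta^{-4}B_k$, stop and return*

$$\mathcal S(a;c,\mu)=\sum_{i=0}^ks_iw^i\Big/\sum_{i=0}^ks_i.$$

*Otherwise, increase $k$ by one and go to Step 1.*

**Lemma 3.1.** *Suppose that $p\in C$ satisfies*

$$\langle v^k,\varphi(w^k)-\varphi(p)\rangle\ge\tfrac12\mu\theta^2\|w^k-p\|^2,\quad0\le k\le m.\tag{18}$$

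*Then*

$$\sum_{k=0}^m\big(\|y^k-w^k\|^2+8\mu s_k\|w^k-p\|^2\big)\le\frac{64}{\theta^2}B_m\|a-p\|^2.\tag{19}$$

*Proof.* Fix $k$ and write $d=y^k-w^k$ and $\xi=s_k(F(w^k)-F(y^k))$. Then

$$z^k-w^k=\tfrac12(d-\xi),\qquad y^k-z^k=(z^k-w^k)+\xi.$$

By (15), $\|\xi\|\le\theta\|d\|/4$, and hence $\|z^k-w^k\|\ge3\|d\|/8$. Inequality (6) and Young's inequality give

$$\langle y^k-z^k,\varphi(z^k)-\varphi(w^k)\rangle\ge\frac{\theta^2}2\|z^k-w^k\|^2-\frac12\|\xi\|^2\ge\frac{\theta^2}{32}\|d\|^2.$$

Add (18) multiplied by $s_k/2$. With $u_k,f_k$ as in Lemma 2.2, we get

$$\langle y^k-z^k,f_k\rangle\ge\frac{\theta^2}{32}\big(\|y^k-w^k\|^2+8\mu s_k\|w^k-p\|^2\big).\tag{20}$$

On the other hand, (17) yields

$$(1+b_k)(y^k-z^k)=b_k\big(2(a-p)-u_k\big)-\Big(u_k-\sum_{j=1}^k\omega_ju_{k-j}\Big).$$

By (6),

$$\langle2(a-p)-u_k,f_k\rangle\le2\|a-p\|\|f_k\|-\tfrac12\|f_k\|^2\le2\|a-p\|^2.$$

Take the inner product of the preceding identity with $f_k$, sum over $k$, and apply Lemma 2.2. This gives

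$$\sum_{k=0}^m(1+b_k)\langle y^k-z^k,f_k\rangle\le2B_m\|a-p\|^2.$$

Together with (20), this proves (19). □

**Remark 3.2.** Suppose that $F$ is $\varphi$-monotone and $\mu>0$. By (8), the point $p=J_\mu(c)$ satisfies (18). The stopping rule, (19) and the convexity of the squared norm give

$$\|\mathcal S(a;c,\mu)-p\|\le\frac\theta8\|a-p\|.\tag{21}$$

By (12) and (16), Algorithm 3.1 stops after at most

$$\big\lceil(K\ell/\mu)^{1/\gamma}\big\rceil\text{ projection steps},\qquad K:=3\cdot2^{12}\theta^{-5}.\tag{22}$$

Each round of the next algorithm first approximates a regularized solution. It then doubles the regularization repeatedly, in order to turn that approximation into a point with a small residual.

**Algorithm 3.2.** *Choose $x^0\in C$. Set $a^1=x^0$ and $n=1$.*

*Step 1. Put $\lambda_n=2^{-n}\ell_0$, $a_0=a^n$, $c_0=x^0$, $\mu_0=\lambda_n$ and $j=0$.*

*Step 2. Calculate*

$$a_{j+1}=\mathcal S(a_j;c_j,\mu_j),\qquad c_{j+1}=\tfrac12(c_j+a_{j+1}),\qquad\mu_{j+1}=2\mu_j,$$

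*and increase $j$ by one.*

*Step 3. Perform the projection step at $a_j$ with parameters $(c_j,\mu_j)$, obtaining $(w,v,s)$. If $\mu_js<1$, go to Step 2.*

*Step 4. Output $x^n=w$ and $g^n=v-\mu_j(w-c_j)$. Put $a^{n+1}=a_1$, increase $n$ by one, and go to Step 1.*

**Theorem 3.1.** *Let $F$ be $\ell$-Lipschitz, with $\ell\ge\ell_0$, and $\varphi$-monotone for some $\theta$-admissible $\varphi$. Suppose that $\|x^0-q\|\le R$ for some $q\in\mathrm{Sol}(C,F)$. Then Algorithm 3.2 has the following properties.*

*(i) The sequence $\{x^n\}$ converges strongly to the solution $q^*$ characterized by (9) with $c=x^0$.*

*(ii) For every $n\ge1$, we have $g^n\in F(x^n)+N_C(x^n)$ and $\|g^n\|\le25\,\theta^{-2}\lambda_nR$.*

*(iii) If $0<\varepsilon\le\ell_0R$, an output with $\|g^n\|\le\varepsilon$ is produced within*

$$25\Big(\frac{2^{20}\,\ell R}{\theta^7\,\varepsilon}\Big)^{\pi/(2\arcsin\theta)}$$

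*evaluations of $F$.*

*Proof.* By (16) and (22), every round terminates. Put $p^n=J_{\lambda_n}(x^0)$ and $\delta_n=\|a^n-p^n\|$. Lemma 2.1 gives $\|p^n-q\|\le R/\theta$ and $p^n\to q^*$. In particular,

$$\|p^n-x^0\|\le2R/\theta,\qquad\|p^{n+1}-p^n\|\le2R/\theta.$$

By (21), $\delta_{n+1}\le\delta_n/8+\|p^{n+1}-p^n\|$. Therefore

$$\delta_n\le3R/\theta,\qquad\delta_n\to0.\tag{23}$$

Fix a round $n$, and let $t\ge1$ be its final value of $j$. Let $p_j$ be the zero of $T_{c_j,\mu_j}$, and put $r_j=\|a_j-p_j\|$. Thus $p_0=p^n$ and $r_0=\delta_n$. Step 2 gives

$$T_{c_{j+1},\mu_{j+1}}(x)=T_{c_j,\mu_j}(x)+\mu_j(x-a_{j+1}).$$

Apply Lemma 2.1(i) to the Lipschitz $\varphi$-monotone operator $x\mapsto F(x)+\mu_j(x-c_j)$, and then use (21). We obtain

$$\|p_{j+1}-p_j\|\le\theta^{-1}\|a_{j+1}-p_j\|\le r_j/8,\qquad r_{j+1}\le r_j/4.\tag{24}$$

Hence $\mu_jr_j\le2^{-j}\lambda_n\delta_n$. Moreover,

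$$\mu_{j+1}(p_{j+1}-c_{j+1})=\mu_j(p_j-c_j)+\mu_j(p_{j+1}-p_j)+\mu_j(p_{j+1}-a_{j+1}).$$

The last two terms have total norm at most $\mu_jr_j/2$. Summing over $j$ gives

$$\mu_t\|p_t-c_t\|\le\lambda_n\|p^n-x^0\|+\lambda_n\delta_n\le5\lambda_nR/\theta.\tag{25}$$

The last projection step of the round is the same as iteration $k=0$ of Algorithm 3.1 with data $(a_t;c_t,\mu_t)$. Since $\mu_ts\ge1$, estimate (19) with $m=0$, together with (16), gives

$$\|a_t-w\|\le8r_t/\theta,\qquad\|w-p_t\|\le3r_t/\theta,\qquad\|v\|\le10\mu_tr_t/\theta.\tag{26}$$

By (24) and (26),

$$\|x^n-p^n\|\le\frac{3r_t}\theta+\frac18\sum_{j<t}r_j\le\frac{\delta_n}\theta.$$

In view of (23), this proves (i).

Remark 3.1 gives $g^n\in T(x^n)$. Since $t\ge1$, (23), (25) and (26) imply

$$\|g^n\|\le\frac{13\mu_tr_t}\theta+\frac{5\lambda_nR}\theta\le\frac{13\lambda_n\delta_n}{2\theta}+\frac{5\lambda_nR}\theta\le\frac{25\lambda_nR}{\theta^2}.$$

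This proves (ii).

It remains to count evaluations. A call of $\mathcal S$ with parameter $\mu_j$ occurs only if $j=0$ or $\mu_j<8\ell/\theta$. In both cases $K\ell/\mu_j\ge1$. By (22), this call and the following Step 3 use at most $3(K\ell/\mu_j)^{1/\gamma}$ projection steps.

Since $2^{-1/\gamma}\le1/2$, round $n$ uses at most $6(K\ell/\lambda_n)^{1/\gamma}$ projection steps, and the first $n$ rounds use at most twice that number. The total number of halvings is at most $(K\ell/\lambda_n)^{1/\gamma}$. Thus $x^n$ is produced within $25(K\ell/\lambda_n)^{1/\gamma}$ evaluations.

Take the first $n$ with $25\theta^{-2}\lambda_nR\le\varepsilon$. Because $\varepsilon\le\ell_0R$, we have $\lambda_n>\varepsilon\theta^2/(50R)$. Finally, $50K\le2^{20}\theta^{-5}$, which proves (iii). □

We turn to optimality. An *$N$-query algorithm* on $\mathbb R^d$ is a measurable, possibly randomized, rule that chooses points $x_1,\dots,x_N$ in turn, receives $F(x_t)$ after each choice, and then outputs a point $x_{N+1}$. No linear-span restriction is imposed.

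For a finite set $Z\subset\mathbb C$, regard $E=\mathbb C^Z$ as a real Euclidean space, and let $M_0$ multiply the coordinate indexed by $z$ by the number $z$. For a positive integer $m$, put $M=M_0\otimes I$ on $E\otimes\mathbb R^m\cong\mathbb R^d$.

**Lemma 3.2.** *Let $S\subset\mathbb C$ be an infinite compact set. Suppose that $|Q'(0)|\le\Lambda\max_S|Q|$ for every real polynomial $Q$ of degree at most $N+2$. Then there are a finite set $Z\subset S$ and an integer $m$ with the following property. For every $N$-query algorithm on $\mathbb R^d$, there are an orthogonal matrix $U$ and a unit vector $x^*$ such that, for*

$$F(x)=UMU^{\mathsf T}(x-x^*),$$

*the output satisfies $\|F(x_{N+1})\|\ge1/(3\Lambda)$ with probability at least $9/10$.*

*Proof.* The polynomials of degree at most $N+2$ that are bounded by $1$ on $S$ are equicontinuous there. Hence we can choose a finite $Z\subset S$ with $\max_S|Q|\le\frac32\max_Z|Q|$ for all polynomials of that degree. The Hahn–Banach theorem gives complex numbers $c_z$ such that, for all such real $Q$,

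$$Q'(0)=\operatorname{Re}\sum_{z\in Z}c_zQ(z),\qquad\sum_z|c_z|\le\tfrac32\Lambda.$$

Define a unit vector $\tau\in E$ by $\tau_z=(|c_z|/\sum_{z'}|c_{z'}|)^{1/2}$. By the Cauchy–Schwarz inequality,

$$\|Q(M_0)\tau\|\ge\sum_z\tau_z^2|Q(z)|\ge\frac2{3\Lambda}|Q'(0)|.\tag{27}$$

Take $m=14(N+1)\dim E$ and a unit vector $\mathbf e\in\mathbb R^m$. Put $u^*=\tau\otimes\mathbf e$ and $b=Mu^*$. Let $U$ be Haar distributed on the orthogonal group, independently of the algorithm's random seed, and let $x^*=Uu^*$. Write

$$u_t=U^{\mathsf T}x_t,\qquad V_t=\operatorname{span}\{b,\ u_i,\ Mu_i:\ i\le t\}.$$

Then $F(x_t)=U(Mu_t-b)$.

We generate $U$ gradually, beginning with its restriction to $V_0$. By invariance of Haar measure, once $U$ has been revealed on an adaptively chosen subspace $V$, its remaining part is a uniformly distributed isometry of $V^\perp$ onto $(UV)^\perp$.

At time $t$, the point $x_t$ is determined by the seed and by what has been revealed on $V_{t-1}$. Let $x_t'$ be its component orthogonal to $UV_{t-1}$. Conditionally, $U^{\mathsf T}x_t'$ is uniform on the sphere of radius $\|x_t'\|$ in $V_{t-1}^\perp$. We may therefore generate it by drawing a fresh standard Gaussian vector $G_t\in\mathbb R^d$, projecting it onto $V_{t-1}^\perp$, and rescaling. We then reveal $UMu_t$. After time $N+1$, we draw the rest of $U$. This construction has the required joint law, the $G_t$ are independent, and

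$$u_t\in V_{t-1}+\mathbb RG_t.\tag{28}$$

Regard each $G_t$ as a real $(\dim E)\times m$ matrix. Let $D\subset\mathbb R^m$ be the span of all rows of $G_1,\dots,G_{N+1}$. The subspace $W=E\otimes D$ is $M$-invariant and contains every $G_t$. By (28) and induction,

$$u_t\in W+\operatorname{span}\{b,Mb,\dots,M^{t-1}b\}.$$

Thus $b-Mu_{N+1}\in Q(M)u^*+W$ for some real polynomial $Q$ of degree at most $N+2$ with $Q'(0)=1$. By (27),

$$\|F(x_{N+1})\|\ge\operatorname{dist}\big(Q(M_0)\tau\otimes\mathbf e,\,W\big)\ge\frac2{3\Lambda}\operatorname{dist}(\mathbf e,D).$$

The law of $D$ is rotation invariant, and $\dim D\le m/14$. Hence $\mathbb E\|\mathrm{proj}_D[\mathbf e]\|^2\le1/14$. By Markov's inequality, $\operatorname{dist}(\mathbf e,D)\ge1/2$ with probability greater than $9/10$. Fubini's theorem now supplies a fixed $U$ with the asserted property. □

**Theorem 3.2.** *Let $\theta\in(0,1)$, $\ell,R>0$ and $N\ge1$. There is a dimension $d$ such that, for every $N$-query algorithm on $\mathbb R^d$, there exist*

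- *a linear map $\varphi$ that is $\theta$-strongly monotone and $1$-Lipschitz, and*
- *an affine, $\ell$-Lipschitz, $\ell^{-1}$-inverse strongly $\varphi$-monotone operator $F$ with a zero of norm $R$,*

*for which, with probability at least $9/10$,*

$$\|F(x_{N+1})\|\ge\frac{\theta\,\ell R}{33\,(N+2)^\gamma}.$$

*Proof.* By scaling, we may take $\ell=R=1$. Let $\beta=\arccos\theta$, so that $\pi/2-\beta=\gamma\pi/2$. Consider the disc

$$S=\{z\in\mathbb C:\ |z|^2\le\operatorname{Re}(e^{-i\beta}z)\}.$$

Put $n=N+2$, and let $Q$ be a real polynomial of degree at most $n$ with $|Q|\le1$ on $S$. The same bound holds on the complex conjugate disc $S^*$. Let $\Omega$ be the complement of $S\cup S^*$ in the Riemann sphere.

With $w=1-\theta/z$, the condition $z\in\Omega$ becomes $\operatorname{Re}(e^{\pm i\beta}w)>0$ for both signs. This is the sector $|\arg w|<\gamma\pi/2$. Therefore

$$\Phi(z)=\frac{w^{1/\gamma}-1}{w^{1/\gamma}+1}$$

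is holomorphic on $\Omega$, satisfies $|\Phi|<1$, and vanishes at infinity. The function $Q\Phi^n$ is holomorphic on $\Omega$, including infinity, and the maximum principle gives $|Q\Phi^n|\le1$.

Let $r=\theta/(1+(2n+1)^\gamma)$. If $z\in\Omega$ and $|z|=r$, then $|w|^{1/\gamma}\ge2n+1$, and so $|\Phi(z)|\ge n/(n+1)$. Hence $|Q|\le e$ on the whole circle $|z|=r$. Cauchy's estimate yields

$$|Q'(0)|\le e/r\le11n^\gamma/\theta.$$

Apply Lemma 3.2 with $\Lambda=11n^\gamma/\theta$. The resulting $F$ satisfies the asserted lower bound. It is $1$-Lipschitz because $|z|\le1$ on $S$.

Let $O$ be multiplication of every complex coordinate by $e^{i\beta}$, and set $\varphi=UOU^{\mathsf T}$. This map is orthogonal, and $\langle\varphi(x),x\rangle=\theta\|x\|^2$. The definition of $S$ gives $\langle Mx,Ox\rangle\ge\|Mx\|^2$, so (4) holds with $\lambda=1$. □

By Remark 2.1(i), these instances satisfy the hypotheses of Theorem 3.1 with $x^0=0$. For fixed $\theta$, the dimension-free complexity is therefore $\Theta((\ell R/\varepsilon)^{1/\gamma})$ as $\varepsilon/(\ell R)\to0$.

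Next we consider several pseudomonotone operators $F_1,\dots,F_I$. Run Algorithm 3.1 with $a=x^0$ and $\mu=0$, with the following change. In Step 2, perform the projection step at $y^k$ for each $F_i$, with a separate step size for each operator. Use the triple for which $\|y^k-w\|$ is largest.

**Theorem 3.3.** *Let $F_1,\dots,F_I$ be $\ell$-Lipschitz, with $\ell\ge\ell_0$, and $\varphi$-pseudomonotone for the same $\theta$-admissible $\varphi$. Suppose that $\|x^0-p\|\le R$ for some $p\in\bigcap_i\mathrm{Sol}(C,F_i)$. If $k$ minimizes $\|y^k-w^k\|$ over $0\le k<N$, then*

$$\max_i\big\|y^k-\mathrm{proj}_C[y^k-F_i(y^k)/\ell]\big\|\le182\,\theta^{-2}R\,N^{-\gamma/2}.$$

*Proof.* Since $-F_i(p)\in N_C(p)$, condition (7) gives $\langle F_i(p),\varphi(w)-\varphi(p)\rangle\ge0$ for all $w\in C$. Pseudomonotonicity and a second use of (7) give

$$\langle v,\varphi(w)-\varphi(p)\rangle\ge0,\quad\forall v\in F_i(w)+N_C(w).$$

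Thus (18) holds with $\mu=0$. The proof of Lemma 3.1 does not require the operator to be the same at different iterations. By (12) and (19),

$$\delta:=\|y^k-w^k\|\le14\,\theta^{-1}RN^{-\gamma/2}.$$

Let $(w_i,v_i)$ be the pair computed for $F_i$ at $y^k$. By the selection rule and (16), $\|y^k-w_i\|\le\delta$ and $\|v_i\|\le10\ell\delta/\theta$. The function

$$\rho_i(y)=\|y-\mathrm{proj}_C[y-F_i(y)/\ell]\|$$

is $3$-Lipschitz. Also $w_i=\mathrm{proj}_C[w_i+(v_i-F_i(w_i))/\ell]$, so $\rho_i(w_i)\le\|v_i\|/\ell$. Hence $\rho_i(y^k)\le13\delta/\theta$, as required. □

**Remark 3.3.** In problem (3), assume in addition that $\varphi$ is Lipschitz and that $N_C(\varphi(x))=N_C(x)$ on $C$. Then (3) is the common variational inequality for $F_1=F$ and $F_2=\psi\circ\varphi$. If it is solvable, Theorem 3.3 applies and uses only values of these two operators.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, there is an algorithm that does not know $\theta$ and that, for every sufficiently large budget of $N$ evaluations, returns $x\in C$ and $g\in F(x)+N_C(x)$ with*

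$$\|g\|\le c_\theta\,\ell R\,(\log N/N)^\gamma.$$

*The constant $c_\theta$ depends only on $\theta$.*

*Proof.* Put $m=\lceil\log N\rceil$. For $1\le i<m$, run Algorithm 3.2 with $\theta_i=\sin(\pi i/(2m))$ for $\lfloor N/m\rfloor$ evaluations. Every output satisfies $g\in T(x)$, whether or not $\varphi$ is $\theta_i$-admissible. Return an output with the smallest $\|g\|$.

For large $N$, the index $i=\lfloor\gamma m\rfloor$ satisfies $\theta/2\le\theta_i\le\theta$, so $\varphi$ is $\theta_i$-admissible. For large $N$, Theorem 3.1(iii) then gives a residual of norm at most

$$2^{27}\theta^{-7}\ell R\,\big(25/\lfloor N/m\rfloor\big)^{i/m}.$$

Since $0\le\gamma-i/m<1/m$ and $N^{1/m}\le e$, the result follows. □

**Corollary 3.2.** *For every $N$ there is a dimension in which every $N$-query algorithm has $\|F(x_{N+1})\|\ge1/3$, with probability at least $9/10$, on some operator $F$ of the following kind: $F$ has a zero of norm $1$ and is a composition of three affine maps, each $\frac12$-strongly monotone and $1$-Lipschitz.*

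*Proof.* Apply Lemma 3.2 to the unit circle, where Cauchy's estimate gives $\Lambda=1$. Every number of modulus $1$ has a cube root with real part at least $1/2$. Hence $UMU^{\mathsf T}$ is the cube of a $\frac12$-strongly monotone orthogonal map. Absorb the constant term of $F$ into the outer factor. □

## 4. Conclusion

Relative monotonicity can be used without knowing the map that certifies it, provided that the map is strongly monotone, Lipschitz and compatible with the constraints. For solvable problems with a Lipschitz operator, Algorithm 3.2 converges strongly without any weak continuity assumption. Its residual has the optimal dimension-free order $N^{-(2/\pi)\arcsin\theta}$.

This optimality concerns evaluations of $F$. Algorithm 3.1 stores all iterates of its current run, and the factors depending on $\theta$ have not been optimized. For pseudomonotone families we have proved only a residual bound, and we do not claim that its exponent $\gamma/2$ is optimal.
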